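# Optimal Noise Amplification in Data-driven Stabilization of Feedback Linearizable Systems with Isotropic Gain Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fraile, Marchi and Tabuada stabilize unknown single-input feedback linearizable systems by fast sampling. They bound the amplification of measurement noise by a multiple of $T^{-n}$, where $T$ is the sampling time and $n$ the relative degree. We determine how small this amplification can be made, for any number $m$ of inputs, when $n\ge2$ and $mn\ge3$. Our plants have a linearly bounded drift and a smooth control gain that ranges, with no bound on its derivatives, over a compact convex set $\mathcal B$ of matrices satisfying $\beta+\beta^T\succeq2I$. If $\mathcal B$ contains $I$ and is invariant under orthogonal conjugation, the best amplification that a deterministic sampled-data controller can guarantee uniformly over these plants is
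$$\Gamma=\max_{\beta\in\mathcal B,\ |w|=1}\frac{|\beta w|^{2n-1}}{\langle w,\beta w\rangle^{n}},$$
up to constants independent of $\mathcal B$ and $m$. For gains of norm at most $\kappa$ this has order $\kappa^{n-1}$ with one input, $\kappa^{n-1/2}$ for symmetric matrices, and $\kappa^{2n-1}$ for general ones. A retuning of the original controller is optimal in these three cases. A controller that knows the noise bound and adapts its estimation window is optimal for every such $\mathcal B$.

## 1. Introduction

### 1.1. Motivation

The controller of Fraile, Marchi and Tabuada [1] fits a polynomial to the last $\rho$ output samples and uses its derivatives to correct the input. It needs no model, prior data, or excitation. Its authors identify measurement noise as its main weakness. Under noise of size $\delta$ they prove the ultimate bound $b_3\delta T^{-n}$ [1, Theorem 8.3], and they ask how the effect of noise is best reduced. They also expect the method to carry over to several inputs.

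Part of this amplification may be due to their estimator or to their analysis. Part of it may be forced on every controller that does not know the control gain. Our purpose is to separate the two, and to find out what changes when the gain is a matrix.

### 1.2. Contribution

We prove matching lower and upper bounds for the plants described in the abstract and defined in Section 3.

The lower bound $c\,\Gamma$ holds for every deterministic causal controller and every sampling time. The controller may be nonlinear and adaptive, and it may know the drift and the noise bound.

Two upper bounds hold for sufficiently fast sampling. The first concerns the controller of [1], with its update gain proportional to $T$. It replaces $T^{-n}$ by $(\rho T)^{1-n}$, so faster sampling costs nothing if the length $\rho T$ of the window is kept fixed. The second concerns a controller that selects the window from the data and the noise bound. It achieves $C\,\Gamma$.

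For three familiar sets of gains the outcome is as follows.

| Inputs | Gains | Order of the optimal amplification |
|---|---|---|
| $m=1$ | $1\le\beta\le\kappa$ | $\kappa^{n-1}$ |
| $m\ge2$ | $\beta=\beta^T,\ I\preceq\beta\preceq\kappa I$ | $\kappa^{n-1/2}$ |
| $m\ge2$ | $\beta+\beta^T\succeq2I,\ \Vert\beta\Vert\le\kappa$ | $\kappa^{2n-1}$ |

Thus a second input raises the exponent, even for symmetric gains such as inverse inertia matrices. Further inputs do not raise it again.

The lower bound has two limitations. First, it concerns guarantees that are uniform over the class. The plants that force it are smooth, but their gains may vary rapidly with the state. It does not exclude a smaller constant for one fixed plant as $\delta\to0$. Second, in the planar case $(m,n)=(1,2)$ it requires gains that depend on time. For time-invariant planar plants we prove a weaker statement about controllers with bounded overshoot.

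### 1.3. Related work

The controller of [1] descends from the intelligent PID controllers of Fliess and Join [2]. Sampled controllers of this kind can be summed into PID form [3], and we use that idea. Recent noise-free results include exact stability conditions for first-order plants [4] and exact PID gain regions for uncertain multi-input plants [5].

The effect of bounded noise on differentiation is well understood, both for high-gain observers [6] and for exact differentiators [7, 8]. Levant [7] also obtains closed-loop accuracy of the optimal order in $\delta$ for a scalar gain in a known interval, with constants whose optimal dependence on that interval is not determined. Lower bounds for differentiators take a bound on a higher derivative as given. In a feedback loop that bound depends on the controller, so they do not answer our question. Minimax adaptive control [9] treats constant unknown parameters and quadratic costs. We know of no earlier matching bounds on noise amplification in terms of a set of matrix gains.

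We borrow three further ideas. An uncertain actuation gain limits the contraction available from one control action. This is the zero-error control capacity of Ranade and Sahai [10], and our restriction on the sampling time is a matrix version of it. Our rule for choosing the window is Lepski's [11], and adaptive windows are used for differentiation in [8]. Finally, describing a matrix by the pairs $(\langle w,\beta w\rangle,|\beta w|)$ is the viewpoint of the scaled relative graph [12].

## 2. Notation

### 2.1. Miscellanea

We write $|\cdot|$ for the Euclidean norm and $\Vert\cdot\Vert$ for the induced matrix norm. For a locally integrable $\psi\ge0$ let
$$\mathcal M\psi(t)=\sup_{h>0}\frac1h\int_{t-h}^t\psi .$$
We use the Hardy–Littlewood theorem [13, Chapter I]: $\int(\mathcal M\psi)^q\le C_q\int\psi^q$ for $1<q<\infty$, with $C_q$ depending only on $q$. By Lebesgue's differentiation theorem, $\psi\le\mathcal M\psi$ almost everywhere.

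### 2.2. Constants

The letter $C$ denotes constants that may change from line to line. They depend at most on $n$, the drift bound $L$, and the feedback coefficients $K$ introduced below. They never depend on $m$, $\mathcal B$, $T$ or $\delta$.

## 3. Models

Fix $n\ge2$, $m\ge1$ and $L>0$. A *gain set* is a compact set $\mathcal B$ of real $m\times m$ matrices such that $I\in\mathcal B$ and $\langle w,\beta w\rangle\ge|w|^2$ for all $\beta\in\mathcal B$ and $w\in\mathbb R^m$. It is *isotropic* if it is convex and $Q^T\mathcal BQ=\mathcal B$ for every orthogonal $Q$.

A *plant* has state $z=(z_1,\dots,z_n)$, with $z_j\in\mathbb R^m$, and satisfies
$$\dot z_j=z_{j+1}\quad(j<n),\qquad \dot z_n=\alpha(z)+\beta(z)(u-u_0),\qquad y(k)=z_1(kT)+d(k). \tag{3.1}$$
Here $\alpha$ and $\beta$ are smooth, $|\alpha(z)|\le L|z|$, $\beta(z)\in\mathcal B$, and $u_0$ is an unknown constant. The noise satisfies $|d(k)|\le\delta$. On any ball about the origin, each system of [1] takes this form once its input is rescaled and its equilibrium input $u_0$ is separated from the drift.

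A *controller* consists of a sampling time $T>0$ and arbitrary maps $(y(0),\dots,y(k))\mapsto u(k)$. The input $u(k)$ is held on $[kT,(k+1)T)$. For $\delta>0$ the *noise amplification* of a controller is
$$G=\frac1\delta\,\limsup_{t\to\infty}\ \sup|z_1(t)| .$$
The inner supremum is over all plants with $|u_0|\le1$, all initial states with $|z(0)|\le1$, and all noise sequences bounded by $\delta$.

We attach three numbers to a gain set. Each maximum is over $\beta\in\mathcal B$ and $|w|=1$:
$$\nu=\max\frac{|\beta w|}{\langle w,\beta w\rangle},\qquad \mu=\max\frac{|\beta w|^2}{\langle w,\beta w\rangle},\qquad \Gamma=\max\frac{|\beta w|^{2n-1}}{\langle w,\beta w\rangle^n}.$$
Since $|\beta w|\ge\langle w,\beta w\rangle\ge1$, we have
$$1\le\nu\le\mu,\qquad\Vert\beta\Vert\le\mu,\qquad\mu^{n-1}\le\Gamma\le\nu\mu^{n-1}. \tag{3.2}$$

## 4. Approximate models

A *relaxed plant* is (3.1) with $\beta(z)$ replaced by a measurable function of time $\beta(t)\in\mathcal B$. Every trajectory of a plant is a trajectory of a relaxed plant. We need an approximate converse for one particular drift.

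The *test plants* have $u_0=0$ and the linear drift determined by
$$\Big(\frac d{dt}-\lambda\Big)\Big(\frac d{dt}+\lambda\Big)^{n-1}z_1=\beta u. \tag{4.1}$$
We fix $\lambda>0$, depending only on $n$ and $L$, so small that $|\alpha(z)|\le L|z|$.

**Proposition 4.1.** *Let $\mathcal B$ be convex and $mn\ge3$. Fix a controller and a closed-loop trajectory of a relaxed test plant on $[0,t_1]$, with $|z(0)|<1$ and noise bounded by $\delta/2>0$. This trajectory is a uniform limit of closed-loop trajectories of smooth time-invariant test plants, with $|z(0)|<1$ and noise bounded by $\delta$.*

*Proof.* Freeze the input $u$ on $[0,t_1]$. It suffices to approximate the response to this input. Indeed, once the error is below $\delta/2$, the noise can reproduce the original measurements, and the controller then reproduces $u$.

By mollification we may assume that $\beta(t)$ is Lipschitz. Write $z(t)=e^{At}z(0)+f(t)$, where $f$ is Lipschitz and $A$ has eigenvalues $\pm\lambda$. If $z(s)=z(t)$ with $s<t$, then
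$$z(0)=(e^{At}-e^{As})^{-1}(f(s)-f(t)).$$
If $(z_2,\dots,z_n)$ vanishes at time $t$, then $z(0)=e^{-At}((x,0,\dots,0)-f(t))$ for some $x\in\mathbb R^m$. These exceptional initial states lie in locally Lipschitz images of sets of dimensions $2$ and $m+1$. Both dimensions are less than $mn$, so the exceptional states form a null set. We perturb $z(0)$ slightly to avoid it.

Now $z$ is injective, and $(z_1,\dots,z_{n-1})$ is $C^1$ with nonvanishing derivative. By compactness, $|z(t)-z(s)|\ge c|t-s|$ for some $c>0$. Hence $z(t)\mapsto\beta(t)$ is a Lipschitz map on the trajectory. Extend its entries to Lipschitz functions on $\mathbb R^{mn}$, project onto $\mathcal B$ in the Frobenius norm, and mollify. The resulting smooth $\mathcal B$-valued maps have a common Lipschitz constant and converge uniformly to $\beta(t)$ along the trajectory. Gronwall's inequality completes the proof. ∎

The next lemma is the only place where orthogonal invariance is used.

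**Lemma 4.2.** *Let $\mathcal B$ be isotropic. Let $f=\langle w_*,\beta_*w_*\rangle$ and $r=|\beta_*w_*|$, where $\beta_*\in\mathcal B$ and $|w_*|=1$. For all $x,U\in\mathbb R^m$ there is a matrix $\Omega$ such that $\Omega w\in\mathcal Bw$ for every $w$, $\Vert\Omega\Vert\le r$, $\Vert\Omega-I\Vert\le r$, and*
$$|x+\Omega U|^2\ge|x|^2-2f|x||U|+r^2|U|^2. \tag{4.2}$$

*Proof.* If $m=1$, take $\Omega=f=r$. Otherwise, by invariance, $\mathcal Bw$ contains $fw+w'$ for every $w'\perp w$ of length $\sqrt{r^2-f^2}\,|w|$. By convexity the same holds for shorter $w'\perp w$. Choose a skew-symmetric $J$ with $\Vert J\Vert=1$ and $|JU|=|U|$, with its sign chosen so that $\langle x,JU\rangle\ge0$. Since $Jw\perp w$ and $f\ge1$, the matrix $\Omega=fI+\sqrt{r^2-f^2}\,J$ has all the stated properties. ∎

## 5. State estimation

Fix a Hurwitz polynomial $\sum_{j=0}^nc_js^j$ with $c_n=1$, and put $K=-(c_0,\dots,c_{n-1})$. Constants in this section depend only on $n$ and $K$.

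Let $\rho\ge n+1$ and $h=\rho T\le1$. The estimator of [1] fits a polynomial of degree at most $n$ to the last $\rho$ samples by least squares. Its $j$th derivative at time $kT$ is
$$\widehat z_{j+1}(k)=\sum_{i=0}^{\rho-1}w_{j,i}\,y(k-i),\qquad\text{where}\quad\sum_i|w_{j,i}|\le Ch^{-j},\quad 0\le j\le n. \tag{5.1}$$
To see the bound, take the Gram matrix of the monomials at the nodes $-i/\rho$, divided by $\rho$. It is positive definite for each $\rho\ge n+1$ and has a positive definite limit as $\rho\to\infty$. Its inverse is therefore bounded uniformly in $\rho$.

For $1\le j\le n$ and $k\ge\rho-2$ define
$$E_j(k)=T\sum_{i=0}^{\rho-2}\Big(\sum_{l\le i}w_{j,l}\Big)y(k-i),\qquad S_\rho(k)=\sum_{j=1}^nc_jE_j(k).$$
The weights $w_{j,i}$ sum to zero for $j\ge1$, so
$$E_j(k)-E_j(k-1)=T\,\widehat z_{j+1}(k). \tag{5.2}$$
Let $\omega_t(h)$ be the maximum of $|z(s)-z(t)|$ over $s\in[t-h,t]$ with $s\ge0$.

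**Lemma 5.1.** *There is a constant $C_1$ such that, for $t\in[kT,(k+2)T]$,*
$$\Big|S_\rho(k)-\sum_{j=1}^nc_jz_j(t)\Big|\le C_1\big(\delta h^{1-n}+\omega_t(h)\big). \tag{5.3}$$

*Proof.* The absolute values of the coefficients of $E_j$ sum to at most $Ch^{1-j}$, and its samples lie in $[t-h,t]$.

Any polynomial $P$ of degree less than $j$ can be written as $(Q(s)-Q(s-T))/T$ with $\deg Q\le j$. By (5.2), the filter $E_j$ applied to $P$ returns the constant $Q^{(j)}=P^{(j-1)}$.

Take for $P$ the Taylor polynomial of $z_1$ at $t$ of degree $j-1$. Then $P^{(j-1)}=z_j(t)$, and the samples differ from $P$ by at most $\delta+h^{j-1}\omega_t(h)$. Summing over $j$ gives (5.3). ∎

When $\delta>0$ is known, the window can be selected by Lepski's rule. List the integers $\rho=2^l(n+1)$, $l\ge0$, for which $\rho T\le1$, and put $N(\rho)=C_1\delta(\rho T)^{1-n}$. Let $\widehat\rho(k)$ be the largest listed $\rho$ such that
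$$|S_\rho(k)-S_{\rho'}(k)|\le4N(\rho')\quad\text{for all listed }\rho'<\rho .$$

**Lemma 5.2.** *The estimate $S_{\widehat\rho(k)}(k)$ satisfies (5.3), with $6\cdot2^{n-1}C_1$ in place of $C_1$, simultaneously for all $h\in[(n+1)T,1]$.*

*Proof.* Put $B(\rho)=C_1\omega_t(\rho T)$. This is nondecreasing in $\rho$, while $N$ is decreasing. If $B(n+1)>N(n+1)$, comparison with $S_{n+1}$ bounds the error by $6B(n+1)\le6C_1\omega_t(h)$.

Otherwise let $\rho_*$ be the largest listed value with $B(\rho_*)\le N(\rho_*)$. It passes the test by (5.3). Hence $\widehat\rho\ge\rho_*$, and the error is at most $6N(\rho_*)$. If $h<2\rho_*T$, then $N(\rho_*)\le2^{n-1}C_1\delta h^{1-n}$. If $h\ge2\rho_*T$, then $2\rho_*$ is listed and
$$N(\rho_*)=2^{n-1}N(2\rho_*)<2^{n-1}B(2\rho_*)\le2^{n-1}C_1\omega_t(h).\qquad∎$$

## 6. Controller design

Both of our controllers apply $u(k)=0$ for $k<\rho$. For $k\ge\rho-1$ they apply
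$$u(k+1)=-g\Big(S(k)-S_\rho(\rho-2)+c_0T\sum_{i=\rho-1}^k\widehat y(i)\Big), \tag{6.1}$$
with a scalar gain $g\ge1$.

The *fixed-window controller* takes $S=S_\rho$ and $\widehat y=\widehat z_1$. By (5.2) it can be written as
$$u(k+1)=u(k)+\gamma\Big(-\sum_{j=1}^nc_{j-1}\widehat z_j(k)-\widehat z_{n+1}(k)\Big),\qquad\gamma=gT.$$
This is the controller of [1], with feedback coefficients $K$, applied in each channel. It does not use $\delta$.

The *adaptive-window controller* takes $S(k)=S_{\widehat\rho(k)}(k)$ and $\widehat y=y$. For this controller, $\rho$ in (6.1) is the largest listed value, so that $1/2<\rho T\le1$.

## 7. Main results

The proofs of the two theorems and of Proposition 7.4 are in the Appendix.

### 7.1. The lower bound

Noise can conceal a change of gain for a short time. A controller that brakes hard during that time lets the plant turn the braking into a larger velocity, reversed or deflected sideways. Near the largest velocity that can occur, the controller must therefore brake gently, and the output travels far.

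**Theorem 7.1.** *Let $\mathcal B$ be isotropic, $n\ge2$, $mn\ge3$ and $\delta>0$. Every controller has*
$$G\ge c\,\Gamma,$$
*where $c>0$ depends only on $n$. If $e^{\lambda T}(1-2/\mu)>1$, then $G=\infty$. Both conclusions hold even if only test plants are allowed. For $(m,n)=(1,2)$ they hold if relaxed test plants are allowed.*

### 7.2. The upper bounds

**Theorem 7.2.** *Let $n\ge2$. There are $M,a>0$, depending only on $n$ and $K$, and $g,\theta,C>0$, depending only on $n$, $K$ and $L$, such that the following hold for every gain set, every plant or relaxed plant, and all $t\ge0$.*

*(a) If $\rho T\le\theta/\mu$ and $\delta\ge0$, the fixed-window controller gives*
$$|z(t)|\le Me^{-at}\big(|z(0)|+|u_0|\big)+C\nu(\rho T)^{1-n}\delta .$$

*(b) If $(n+1)T\le\theta/\mu$ and $\delta>0$, the adaptive-window controller gives*
$$|z(t)|\le Ce^{-at}\big(|z(0)|+\mu|u_0|\big)+C\,\Gamma\delta .$$

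The proof uses the bounds on $\alpha$ and $\beta$ only along the trajectory, and $M$ does not depend on them. For small noise, part (a) therefore applies semiglobally to the systems of [1], for which $\nu=1$.

Combining the two theorems gives the optimal amplification.

**Corollary 7.3.** *Let $\mathcal B$ be isotropic, $n\ge2$, $mn\ge3$, $\delta>0$ and $(n+1)T\le\theta/\mu$. The infimum of $G$ over controllers with sampling time $T$ lies between $c\,\Gamma$ and $C\,\Gamma$. The fixed-window controller with $\rho=\lfloor\theta/(\mu T)\rfloor$ has $G\le C\nu\mu^{n-1}$.*

The table in Section 1.2 now follows from three computations.

1. For $\mathcal B=[1,\kappa]$ we have $\nu=1$, $\mu=\kappa$ and $\Gamma=\kappa^{n-1}$.
2. For symmetric gains, $|\beta w|^2\le\kappa\langle w,\beta w\rangle$, so $\mu\le\kappa$ and $\nu\le\sqrt\kappa$. In a coordinate plane take $\beta=\operatorname{diag}(1,\kappa)$ and $w=(\sqrt{1-1/\kappa},1/\sqrt\kappa)$. This gives $\Gamma\ge2^{-n}\kappa^{n-1/2}$.
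3. For general gains, $\mu\le\kappa^2$ and $\nu\le\kappa$. Taking $\beta=I+\sqrt{\kappa^2-1}\,J$, with $J$ skew-symmetric of norm one, gives $\Gamma=\kappa^{2n-1}$.

In each case $\Gamma$ has the order of $\nu\mu^{n-1}$, so no controller improves on the retuned controller of [1] by more than a constant factor.

The two upper bounds can differ by a power of $\kappa$. For $m\ge2$, consider the matrices $bI+J$ with $1\le b\le\kappa$, $J^T=-J$ and $\Vert J\Vert\le\kappa^{1/4}$. Then $\Gamma\le C\kappa^{n-1}$, whereas $\nu\mu^{n-1}\ge\kappa^{n-3/4}$.

### 7.3. The planar case

Proposition 4.1 does not apply in the plane, where self-crossings cannot be perturbed away. Nevertheless, the estimate of Theorem 7.2(a), with the window of Corollary 7.3, has the best possible order in $\kappa$ for time-invariant planar plants.

**Proposition 7.4.** *Let $(m,n)=(1,2)$, $\mathcal B=[1,\kappa]$ and $\delta,b>0$. Suppose a controller guarantees $|z(t)|\le M|z(0)|+b\delta$ for all $t\ge0$, all initial states, all noise bounded by $\delta$, and all plants with $\alpha=0$ and $u_0=0$. Then*
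$$b\ge\frac{\kappa}{16(M+1)^3}-1 .$$

## 8. Conclusions

The growth of the noise bound in [1] as $T\to0$ can be removed. In a guarantee that is uniform over an isotropic gain set, what remains is the factor $\Gamma$, and no controller avoids it. This factor depends on how far the gain can deflect the input as well as on how much it can stretch it.

We have not optimized the constants. We do not know the optimal amplification for general gain sets that are not isotropic. We also do not know whether a linear controller can reach $\Gamma$ when $\Gamma$ is much smaller than $\nu\mu^{n-1}$.

## Appendix

### Proof of Theorem 7.1

Fix a controller. Call a closed-loop trajectory *admissible* if it belongs to a relaxed test plant, starts in $|z(0)|<1$, and has noise bounded by $\delta/2$. An admissible trajectory on a finite interval can always be continued.

Fix a sampling instant $\bar t$. Put $v=(\frac d{dt}+\lambda)^{n-1}z_1$, so that $\dot v=\lambda v+\beta u$. Let $Y$ and $V$ be the suprema of $|z_1(t)|$ and $|v(t)|$ over all admissible trajectories and all $t\ge\bar t$. By Proposition 4.1, it suffices to prove that $Y\ge c\,\Gamma\delta$, and that $Y=\infty$ under the stated condition on $T$. Assume $Y<\infty$.

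**The number $V$ is finite and positive.** Fix a smooth $\varphi\ge0$ supported in $(0,1)$ with integral one. For $t_0\ge\bar t$ and $H>0$ put $\varphi_H(t)=H^{-1}\varphi((t-t_0)/H)$. Integration by parts gives
$$\Big|\int\varphi_Hv\Big|\le C_nY(H^{-1}+\lambda)^{n-1},\qquad\Big|\int\varphi_H\beta u\Big|\le C_nY(H^{-1}+\lambda)^n, \tag{A.1}$$
with $C_n$ depending only on $n$.

Apply these inequalities on a sampling interval. There $u$ is constant and $\langle u,\beta u\rangle\ge|u|^2$, so the second inequality bounds $|u|$. This bounds $\dot v-\lambda v$, and the first inequality then bounds $v$. The bounds do not depend on the interval or the trajectory, so $V<\infty$.

Next take $\beta=I$, $z(0)=0$ and zero noise. Let $t_1\ge\bar t$ be a large sampling instant and $w$ a unit vector. On $[0,t_1]$, add $\pm\frac\delta2e^{\lambda(t-t_1)}w$ to $z_1$ and subtract it from the noise. Both resulting trajectories are admissible. At time $t_1$ their outputs differ by $\delta$, and their values of $v$ differ by $(2\lambda)^{n-1}\delta$. Hence $Y\ge\delta/2$ and $V>0$.

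**Slow sampling.** Take $(f,r)$ in Lemma 4.2 with $r^2/f=\mu$. At a sampling instant $kT$ put $U=u(k)\int_0^Te^{-\lambda s}ds$. If $|U|\ge2|v(kT)|/\mu$, apply the lemma with $x=v(kT)$ and choose $\beta\in\mathcal B$ with $\beta U=\Omega U$. Otherwise choose $\beta=I$. In both cases
$$|v((k+1)T)|\ge e^{\lambda T}(1-2/\mu)\,|v(kT)| .$$
Start from an admissible trajectory with $v(t_1)\ne0$. If the factor exceeds one, iteration contradicts $V<\infty$. This proves the second assertion.

**Choice of scales.** From now on let $(f,r)$ attain $\Gamma$. Put $\mu_*=r^2/f$, so that $\Gamma=\mu_*^n/r$, and let $\varepsilon=10^{-4}$. If $\mu_*\le1/\varepsilon$, then $\Gamma\le\varepsilon^{-n}$ and the bound $Y\ge\delta/2$ suffices. Otherwise define $p$, $\tau$ and $H$ by
$$p=\frac{8V}{\mu_*},\qquad3rp\,\tau^{n-1}=\frac\delta2,\qquad H=\min\{1/\lambda,\ \varepsilon\mu_*\tau\}.$$
Choose an admissible trajectory and a time $t_0\ge\bar t$ such that $v_0=v(t_0)$ satisfies $|v_0|\ge(1-\varepsilon)V$. For $t\ge t_0$ put
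$$\tilde v(t)=e^{-\lambda(t-t_0)}v(t),\qquad\Phi(t)=|\tilde v(t)+v_0| .$$
On every admissible continuation, $|\tilde v|\le V$ and $\Phi\le2V$.

**Construction of a continuation.** Suppose the trajectory has been defined up to a time $s_j<t_0+H$, where $s_0=t_0$. Its *nominal* continuation uses $\beta=I$ and zero noise after $s_j$. Let $u$ be the nominal input, and put
$$U(t)=\int_{s_j}^te^{-\lambda(s-t_0)}u(s)\,ds .$$
Let $s_{j+1}$ be the first time at which $|U|=p$, or $t=s_j+\tau$, or $t=t_0+H$.

If $|U(s_{j+1})|<p$, we keep the nominal continuation and call the step *quiet*. During such a step $\tilde v$ moves by at most $p$, so $\Phi$ falls by at most $p$.

Otherwise the step is *active*. Apply Lemma 4.2 to $x=\tilde v(s_j)+v_0$ and $U(s_{j+1})$. Choose a piecewise constant $\beta(t)\in\mathcal B$ with $\beta(t)u(t)=\Omega u(t)$. Under the nominal input we then have
$$\tilde v(t)=\tilde v(s_j)+\Omega U(t).$$
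Since $\lambda H\le1$ and $\Vert\Omega-I\Vert\le r$, the signal $v$ differs from its nominal value by at most $3rp$. The difference in $z_1$ is obtained by passing this difference through $n-1$ filters $1/(s+\lambda)$, starting from rest. It is therefore at most $3rp\,\tau^{n-1}=\delta/2$.

We let the noise cancel the difference in $z_1$. The controller then receives the nominal measurements and does apply the nominal input, so the continuation is admissible. During this step $\tilde v$ moves by at most $rp$. By (4.2) and the identity $4fVp=r^2p^2/2$,
$$\Phi(s_{j+1})^2\ge\Phi(s_j)^2+\tfrac12r^2p^2. \tag{A.2}$$

Every quiet step, except possibly the last step, lasts $\tau$. Every active step has $\int|u|\ge p$, and only finitely many input values are applied before $t_0+H$. The construction therefore reaches $t_0+H$ in finitely many steps.

**The vector $\tilde v$ barely moves.** At most $H/\tau\le\varepsilon\mu_*$ quiet steps precede any given step. Hence, at the start of each step,
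$$\Phi(s_j)\ge2(1-\varepsilon)V-\varepsilon\mu_*p=(2-10\varepsilon)V,$$
and so $4V^2-\Phi(s_j)^2\le40\varepsilon V^2$. The parallelogram law gives $|\tilde v(s_j)-v_0|^2\le40\varepsilon V^2$.

If the step is active, (A.2) and $\Phi\le2V$ give $r^2p^2\le80\varepsilon V^2$. If it is quiet, we use $p\le8\varepsilon V$. Thus, throughout $[t_0,t_0+H]$,
$$|\tilde v(t)-v_0|\le\big(\sqrt{40\varepsilon}+\sqrt{80\varepsilon}\big)V<V/4,$$
and consequently
$$\big\langle v(t),\,v_0/|v_0|\big\rangle\ge e^{\lambda(t-t_0)}V/2. \tag{A.3}$$

**The output is large.** If $H=1/\lambda$, then (A.3) gives $|v(t_0+H)|\ge eV/2>V$, which is impossible. So $H=\varepsilon\mu_*\tau<1/\lambda$. By (A.1) and (A.3), $V/2\le C_nY(2/H)^{n-1}$. Finally,
$$VH^{n-1}=\varepsilon^{n-1}\mu_*^{n-1}\,\frac{V\delta}{6rp}=\frac{\varepsilon^{n-1}}{48}\,\Gamma\delta .$$
Hence $Y\ge c\,\Gamma\delta$, with $c$ depending only on $n$. ∎

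### Proof of Theorem 7.2

We treat the two controllers together. In case (a), put $h_1=\rho T$ and $\Lambda=\nu h_1^{1-n}$. In case (b), put $h_1=\theta/\mu$ and $\Lambda=\Gamma$. In both cases $(n+1)T\le h_1\le\theta/\mu$.

We choose $\varepsilon\in(0,1)$, $g$, $\theta$ and $R$, in this order. The symbol $o(1)$ denotes a quantity that can be made as small as desired, once $\varepsilon$ and $g$ are fixed, by taking $\theta$ small and then $R$ large. All these choices depend only on $n$, $K$ and $L$.

**Closed-loop equations.** Let $t_0=\rho T$. Define a function $z_0$ by linear interpolation between the values
$$z_0((k+1)T)=\frac{u_0/g-S_\rho(\rho-2)}{c_0}+T\sum_{i=\rho-1}^k\widehat y(i),\qquad k\ge\rho-1,$$
and let it be constant on $[0,t_0]$. Put
$$\xi=(z_0,z),\qquad\sigma=\sum_{j=0}^nc_jz_j,\qquad\tilde u=u-u_0,\qquad\psi=|\beta\tilde u|,\qquad D=\langle\tilde u,\beta\tilde u\rangle .$$
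For $t\ge t_0$ define the errors $e$ and $e_0$ by $\tilde u=-g(\sigma+e)$ and $\dot z_0=z_1+e_0$. By (6.1), on $[(k+1)T,(k+2)T)$,
$$e(t)=S(k)-\sum_{j=1}^nc_jz_j(t)+c_0\big(z_0((k+1)T)-z_0(t)\big).$$

Suppose for now that $t_0\le t_1<t_2$ and $X>0$ satisfy
$$X\ge R\Lambda\delta,\qquad|\xi|\le X\ \text{on }[t_1-2,t_2]\cap[0,\infty),\qquad|u_0|\le X\ \text{if }t_1<t_0+1. \tag{A.4}$$

**Pointwise bounds.** By (3.2), $\delta h_1^{1-n}=o(1)X$. Let $t\in[t_1-1,t_2]$ with $t\ge t_0$. Lemmas 5.1 and 5.2 give
$$|e(t)|\le C\Big(\delta h^{1-n}+hX+\min\Big\{X,\int_{t-h}^t\psi\Big\}\Big). \tag{A.5}$$
This holds for $h=h_1$ in case (a), and for every $h\in[(n+1)T,1]$ in case (b). We set $\psi=0$ at negative times.

Taking $h=h_1$ gives $|e|\le CX$, and hence $|\tilde u|\le CgX$. Before $t_0$ we have $\tilde u=-u_0$. Therefore
$$\psi\le Cg\mu X\quad\text{on }[t_1-1,t_2]. \tag{A.6}$$
Substituting (A.6) into (A.5) gives $|e|=o(1)X$ on $[t_1,t_2]$. On the same interval, $|e_0|\le C(\delta+h_1X)=o(1)X$, by (5.1) and $|\dot z_1|\le X$.

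We have $\dot\sigma=\beta\tilde u+\alpha+\sum_{j<n}c_jz_{j+1}+c_0e_0$ and $\sigma=-\tilde u/g-e$. Once $|e_0|\le X$, it follows that
$$\frac12\frac d{dt}|\sigma|^2\le C_2X^2-\frac Dg+|e|\psi, \tag{A.7}$$
with $C_2$ depending only on $n$, $K$ and $L$. We set $g=4(2C_2+1)/\varepsilon^2$.

**The error term.** Let $[s,t]\subset[t_1,t_2]$ be an interval on which $|\sigma|\ge\varepsilon X$. On it, $|\tilde u|\ge g\varepsilon X/2\ge X$. The definitions of $\nu$, $\mu$ and $\Gamma$ give, on this interval,
$$D\ge\frac{g^2\varepsilon^2X^2}4\ge X^2,\qquad\psi\le\frac{\nu D}X,\qquad\psi^2\le\mu D,\qquad\psi^{2-1/n}\le\Big(\frac\Gamma X\Big)^{1/n}D. \tag{A.8}$$
We claim that
$$\int_s^t|e|\psi\le o(1)\Big(\int_s^tD+X^2\Big). \tag{A.9}$$

In case (a), (A.8) and $h_1\nu\le\theta$ give $(\delta h_1^{1-n}+h_1X)\psi\le(R^{-1}+\theta)D$. For the remaining term of (A.5), the inequality $2\psi(\tau)\psi(\tau')\le\psi(\tau)^2+\psi(\tau')^2$ gives
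$$\int_s^t\psi(\tau)\int_{\tau-h_1}^\tau\psi(\tau')\,d\tau'd\tau\le h_1\int_{s-h_1}^t\psi^2\le\theta\int_s^tD+Cg^2\theta^2X^2.$$
Here we used (A.8) on $[s,t]$ and (A.6) on $[s-h_1,s]$. This proves (A.9) in case (a).

In case (b), let $\psi_1$ equal $\psi$ on $[s-h_1,t]$ and zero elsewhere. For $\tau\in[s,t]$ put
$$F(\tau)=X+\delta(\tau-s+h_1)^{-n}+\mathcal M\psi_1(\tau).$$
Apply (A.5) at time $\tau$ with $h=\max\{(\delta/F(\tau))^{1/n},(n+1)T\}$. This $h$ is at most $1$ and at most $\tau-s+h_1$, so the window lies in $[s-h_1,t]$. It follows that
$$|e|\le ChF\le C\big(\delta^{1/n}F^{1-1/n}+h_1F\big).$$
Since $\psi\le F$ almost everywhere,
$$|e|\psi\le C\big(\delta^{1/n}F^{2-1/n}+h_1F^2\big).$$
For $q\in\{2-1/n,\,2\}$, the Hardy–Littlewood theorem and (A.6) give
$$\int_s^tF^q\le C\Big(\int_s^t(X^q+\psi^q)+\delta^qh_1^{1-nq}+h_1(g\mu X)^q\Big).$$
Using (A.8) and $\delta\mu^{n-1}\le\delta\Gamma\le X/R$, we obtain
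$$\delta^{1/n}\int_s^tF^{2-1/n}\le C\Big(R^{-1/n}\int_s^tD+(\delta h_1^{1-n})^2+g^2\theta R^{-1/n}X^2\Big),$$
$$h_1\int_s^tF^2\le C\Big(\theta\int_s^tD+(\delta h_1^{1-n})^2+g^2\theta^2X^2\Big).$$
This proves (A.9) in case (b).

**Contraction.** Choose $\theta\le1/(2+L)$ and $R$ so that $|e|,|e_0|\le\varepsilon X/2$ on $[t_1,t_2]$, and so that the factor $o(1)$ in (A.9) is at most $\min\{1/(2g),\varepsilon^2/2\}$. On $[s,t]$ we have $D/g\ge(2C_2+1)X^2$. Integrating (A.7) therefore gives
$$|\sigma(t)|^2\le|\sigma(s)|^2-X^2(t-s)+\varepsilon^2X^2.$$
If $|\sigma(t)|>\varepsilon X$, apply this with $s$ the last time in $[t_1,t]$ at which $|\sigma|\le\varepsilon X$, or with $s=t_1$ if there is no such time. Writing $\bar c=|(c_0,\dots,c_n)|$, we find
$$|\sigma(t)|\le\bar c\,|\xi(t_1)|\,\mathbf 1_{\{t-t_1\le\bar c^2\}}+2\varepsilon X,\qquad t\in[t_1,t_2].$$

Since $z_n=\sigma-\sum_{j<n}c_jz_j$, the variables $(z_0,\dots,z_{n-1})$ obey a Hurwitz linear system with inputs $\sigma$ and $e_0$. By variation of constants, there are $M_0\ge1$ and $a_0>0$, depending only on $n$ and $K$, such that
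$$|\xi(t)|\le M_0e^{-a_0(t-t_1)}|\xi(t_1)|+M_0\varepsilon X,\qquad t\in[t_1,t_2]. \tag{A.10}$$
As $M_0$ does not depend on $\varepsilon$, we may take $\varepsilon=1/(4M_0)$ from the outset.

**Iteration.** Let $X_0=\max\{R\Lambda\delta,\ |u_0|,\ 4M_0\max_{[0,t_0]}|\xi|\}$. If $X_0=0$, the trajectory is zero. Otherwise $|\xi|$ never reaches $X_0$, since at the first such time (A.10) with $t_1=t_0$ would give $|\xi|\le X_0/2$.

Choose $t_*$ with $M_0e^{-a_0t_*}=1/4$. Suppose $|\xi|\le X$ on $[t',\infty)$, where $t'\ge0$ and $X\ge R\Lambda\delta$. Then (A.4) holds with $t_1=t'+2$, and (A.10) gives $|\xi|\le X/2$ on $[t'+2+t_*,\infty)$. By induction,
$$|\xi(t)|\le\max\{R\Lambda\delta,\ 2^{-l}X_0\}\quad\text{for }t\ge l(2+t_*). \tag{A.11}$$

**The initial transient.** On $[0,t_0]$ we have $|\dot z|\le(1+L)|z|+\mu|u_0|$.

In case (a), $t_0\le\theta/\mu$, so $|z|\le3(|z(0)|+|u_0|)$ on this interval. Lemma 5.1 and (5.1) then bound $z_0(t_0)$. We get
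$$X_0\le M_1(|z(0)|+|u_0|)+C\Lambda\delta,$$
with $M_1$ depending only on $n$ and $K$.

In case (b), $1/2<t_0\le1$, and the same argument gives $X_0\le C(|z(0)|+\mu|u_0|+\Lambda\delta)$. Substituting these bounds into (A.11) proves both statements. ∎

### Proof of Proposition 7.4

Put $N=M+1$ and $r=b\delta$, and start from $z(0)=(0,r)$. Every trajectory under consideration then satisfies $|z|\le Nr$.

Take $\beta=1$ and zero noise as the nominal trajectory. Since $z_1\le Nr$, the velocity $z_2$ first reaches $r/2$ at a time $t_*\le2N$. Divide $[0,t_*]$ into $l=\lceil4N^2b\rceil$ equal intervals. One of them, $[s,s']$, satisfies
$$\int_s^{s'}u\le-\frac r{2l},\qquad s'-s\le\frac1{2Nb}.$$

Let $x_*$ be the nominal value of $z_1(s)$, and let $\epsilon>0$. Define a new gain by
$$\frac1{\beta(z)}=\frac1\kappa+\Big(1-\frac1\kappa\Big)\chi_1(z_1)\chi_2(z_2),$$
where $\chi_1$ and $\chi_2$ are smooth with values in $[0,1]$. The function $\chi_1$ is nonincreasing, equals one for $z_1\le x_*$, and vanishes for $z_1\ge x_*+\epsilon$. The function $\chi_2$ vanishes for $z_2\le0$ and equals one for $z_2\ge r/2$.

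Let the noise be the nominal output minus the new output, clipped to $[-\delta,\delta]$. The two trajectories agree up to time $s$. Up to time $s'$ their outputs differ by at most $2Nr(s'-s)\le\delta$. No clipping occurs, so the input remains the nominal one.

The function $W(z)=\int_0^{z_2}dx/\beta(z_1,x)$ satisfies $\dot W=u+z_2\,\partial W/\partial z_1\le u$. Along the trajectory, $W\ge-Nr/\kappa$. At the first time $s_\epsilon$ at which $z_1=x_*+\epsilon$, we have $W=z_2/\kappa\le Nr/\kappa$. Moreover $s_\epsilon\to s$ as $\epsilon\to0$, because $z_2(s)\ge r/2$ and $|\dot z_2|\le\kappa\max_{[s,s']}|u|$.

Integrating over $[s_\epsilon,s']$ and letting $\epsilon\to0$ gives $r/(2l)\le2Nr/\kappa$. Thus $\kappa\le4Nl\le16N^3b+4N$, which implies the claim. ∎
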